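# Auditing Every Near-Optimal Policy of a Known MDP: Capacity-Sized Test Suites and a Sharp Resolution Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Occupancy Rashomon capacity measures how many different behaviors are compatible with near-optimal return. We show that it controls the cost of auditing the class of all $\varepsilon$-optimal stationary policies of any known finite discounted MDP. Let $H$ be the effective horizon, and let $C(\rho)$ be the logarithm of the largest number of near-optimal occupancies at pairwise total variation above $\rho$. For any fixed $\delta>0$, linear programming finds $O(1+C(\rho))$ states whose action distributions determine the occupancy of every near-optimal policy to within $(1+\delta)H\rho$. The hidden constant is independent of the horizon and of the numbers of states and actions. Conversely, accuracy $r$ requires $C(3r)-1$ queries, up to a factor $|\mathcal A|\log_2(4H|\mathcal A|/r)$.

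The factor $H$ is sharp. The critical resolution at which capacity bounds the cost of an accuracy-$r$ audit is $r$ for unrestricted randomized auditors and $r/H$ for deterministic ones. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, it is also $r/H$ for randomized polynomial-time auditors that are correct on all inputs. For exactly optimal policies, measuring capacity on episode laws replaces the factor $H$ by 2.

## 1 Introduction

Knowing that a deployed policy earns nearly optimal return restricts its behavior without determining it. An auditor can reduce the remaining uncertainty by asking what the policy does at chosen states. If near-optimality leaves only $2^C$ distinguishable behaviors, do about $C$ such questions suffice, and can they be found without listing the behaviors?

Shihab et al. (2026) and Anonymous (2027) formalize this multiplicity as occupancy Rashomon capacity, the metric entropy of the near-optimal state-action occupancies in a declared policy class. Their lower bound requires sparse local signatures. Their upper bound requires a supplied cover and a query set compatible with it. Their hidden-branch example has $M$ candidates and needs order $M$ queries, so for general declared classes the first question has a negative answer.

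Our main result answers both questions positively when the class contains **all** near-optimal stationary policies. This is the relevant class when an auditor knows the environment and a return guarantee but cannot enumerate the outputs of a training pipeline. Write $C(\rho)$ for the packing capacity of this class at resolution $\rho$. For $\delta\in(0,1]$, every finite discounted MDP has a fixed set of $O((1+C(\rho))/\delta^4)$ states at which exact queries recover the deployed occupancy to accuracy $(1+\delta)H\rho$. The set is computable in polynomial time and works for every near-optimal policy at once. A converse, again with no signature assumption, shows that large capacity at resolution $3r$ forces many queries at accuracy $r$ when the action set is small.

The proof connects three statements. If a certain linear program finds no small test suite, duality produces one near-optimal policy whose randomization is spread over many states. A discrepancy argument can remove almost all of this randomization while preserving the return and approximately preserving exponentially many prescribed statistics. Repeating that operation produces exponentially many separated near-optimal occupancies, so the capacity must have been large.

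We also determine how finely capacity must be measured. The table gives the supremum of the resolutions $\rho$ at which bounded $C(\rho)$ guarantees a bounded number of queries, for fixed $H>1$ and accuracy $r$. Auditors must be correct on all MDPs of that horizon, with no bound on the number of actions.

| Auditor | Critical resolution |
|---|---|
| Randomized, unrestricted computation | $r$ |
| Deterministic, unrestricted computation | $r/H$ |
| Randomized, polynomial time, if $\mathsf{NP}\not\subseteq\mathsf{BPP}$ | $r/H$ |

The test suite attains the last two thresholds without adaptivity. The factor $H$ arises because one decision has occupancy weight $1/H$ but can affect the whole future. For $\varepsilon=0$ and distances between entire episodes, we obtain upper and lower bounds whose resolutions differ only by a constant.

## 2 Related Work

Model multiplicity goes back to Breiman (2001), and Hsu & Calmon (2022) define a Rashomon capacity for classifiers. We take the occupancy formulation and the query model from Shihab et al. (2026) and Anonymous (2027). Query complexity for general hypothesis classes is governed by teaching-type parameters in addition to cardinality (Hegedüs, 1995; Yan & Zhang, 2022). Imitation-learning guarantees scale with the number of states (Rajaraman et al., 2020) or the log-size of a policy class (Foster et al., 2024). Both can be arbitrarily large when $C(\rho)=0$.

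Density estimation gives randomized auditors once a cover has been built. A $\rho$-cover yields error about $3\rho$ by Yatracos (1985) and about $2\rho$ by Bousquet et al. (2019), the latter now with optimal sample complexity (Kale et al., 2026; Aamand et al., 2026). This route takes order $H(1+C(\rho))/\rho^2$ action queries and processes a cover that may be exponentially large. Our test suite uses capacity at a finer resolution, but needs no cover, no sampling, and no factor $H/\rho^2$. Our randomized auditor improves the error to $(1+\delta)\rho$ under a packing bound. Unlike those estimators, it is not agnostic. Blanc et al. (2025) derive computational–statistical tradeoffs from NP-hardness in PAC learning by a different reduction.

Constrained MDP theory preserves $M$ costs exactly with at most $M$ randomized states (Ross, 1989; Feinberg & Shwartz, 1996). Our purification theorem preserves them approximately with $O(\log M)$ randomized states, independently of the horizon. The one-state analogue is due to Althöfer (1994), and Bansal (2019) combines iterated rounding with concentration more generally.

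Several proof tools are borrowed. Partial coloring is standard (Spencer, 1985; Lovett & Meka, 2015), and our proof of the version we need follows the potential methods of Levy et al. (2017) and Pesenti & Vladu (2023). The randomized auditor uses the chain-rule argument of Yang & Barron (1999) and an iteration similar to that of Bădoiu & Clarkson (2003). The hardness proof uses the random color permutations of Goldreich et al. (1991).

## 3 Auditing the Full Near-Optimal Class

The auditor knows a finite MDP $\mathcal M=(\mathcal S,\mathcal A,P,R,\gamma,\mu_0)$, with rewards in $[0,1]$ and $H=(1-\gamma)^{-1}$. In computational statements it is given as a table of rational numbers. Policies are stationary and may be randomized.

An *episode* is a trajectory $(s_0,a_0,\dots,s_T,a_T)$ stopped at an independent time with $\Pr(T\ge t)=\gamma^t$. Let $\mathsf P^\pi$ be its law under $\pi$. The occupancy $d^\pi$ is the law of $(s_T,a_T)$, and the expected number of visits to $(s,a)$ is $Hd^\pi(s,a)$.

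Write $d(s)=\sum_a d(s,a)$. The set $\mathcal D$ of occupancies consists of the nonnegative solutions of

$$d(s)=(1-\gamma)\mu_0(s)+\gamma\sum_{s',a'}P(s\mid s',a')\,d(s',a'),\qquad s\in\mathcal S.\tag{1}$$

A solution is realized by any policy with $\pi(a\mid s)=d(s,a)/d(s)$ wherever $d(s)>0$ (Puterman, 1994, §6.9). With $V^\star=\max_{d\in\mathcal D}\langle R,d\rangle$, put

$$\mathcal D_\varepsilon=\{d\in\mathcal D:\langle R,d\rangle\ge V^\star-\varepsilon\},\qquad \mathfrak R_\varepsilon=\{\pi:d^\pi\in\mathcal D_\varepsilon\}.$$

**Definition 1 (Capacity at a resolution).** *For $\rho>0$, $C(\rho)$ is the base-two logarithm of the largest size of a subset of $\mathcal D_\varepsilon$ whose pairwise TV distances exceed $\rho$.*

If $\mathcal N(\rho)$ is the covering number, then $\log_2\mathcal N(\rho)\le C(\rho)\le\log_2\mathcal N(\rho/2)$. The capacity in Anonymous (2027) is $\log_2\mathcal N(1/H)$. The exact constants in our thresholds refer to packing.

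**Definition 2 (Auditors and test suites).** *An exact query at $s$ returns $\pi(\cdot\mid s)$. An auditor has accuracy $r$ if, for every $\pi\in\mathfrak R_\varepsilon$, it outputs a probability vector $\widehat d$ with $\mathrm{TV}(\widehat d,d^\pi)\le r$ with probability at least $2/3$. A test suite is a set $Q\subseteq\mathcal S$ together with a default policy $\sigma$. Its reconstruction $\widehat\pi$ equals $\pi$ on $Q$ and $\sigma$ elsewhere.*

We use the familiar compounding bound (cf. Ross & Bagnell, 2010).

**Lemma 3 (Coupling).** *For any policies $\pi,\pi'$,*

$$\mathrm{TV}(d^\pi,d^{\pi'})\le\mathrm{TV}(\mathsf P^\pi,\mathsf P^{\pi'})\le H\sum_s d^\pi(s)\,\mathrm{TV}\big(\pi(\cdot\mid s),\pi'(\cdot\mid s)\big).$$

*Proof.* The first inequality is data processing. For the second, share the initial state, $T$, and the transitions, and couple actions maximally until they differ. The first difference occurs at step $t\le T$ with probability at most $\gamma^t\,\mathbb E^\pi\mathrm{TV}(\pi(\cdot\mid s_t),\pi'(\cdot\mid s_t))$. Sum over $t$. □

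## 4 Exact Queries: Purification and Test Suites

**Theorem 4 (Capacity-sized test suite).** *There is an absolute constant $K$ with the following property. For every finite discounted MDP, $\varepsilon\ge0$, $\rho>0$, and $\delta\in(0,1]$, some test suite with*

$$|Q|\le K\,\frac{1+C(\rho)}{\delta^4}$$

*satisfies, for every $\pi\in\mathfrak R_\varepsilon$,*

$$\sum_s d^\pi(s)\,\mathrm{TV}\big(\pi(\cdot\mid s),\widehat\pi(\cdot\mid s)\big)\le(1+\delta)\rho.\tag{2}$$

*In particular, $\mathrm{TV}(d^\pi,d^{\widehat\pi})\le\mathrm{TV}(\mathsf P^\pi,\mathsf P^{\widehat\pi})\le(1+\delta)H\rho$. For rational inputs the suite is computable in deterministic polynomial time, without knowing $C(\rho)$.*

**Proposition 5 (Lower bound without signatures).** *For every finite discounted MDP, $\varepsilon\ge0$, and $r\in(0,1)$, an auditor of accuracy $r$ that makes at most $n$ exact queries has*

$$n\ge\frac{C(3r)-1}{|\mathcal A|\log_2(4H|\mathcal A|/r)}.$$

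Appendix A.2 proves the proposition by quantizing policies without lowering their return. Thus the optimal worst-case query count $n^\star(r)$ of every instance satisfies

$$\frac{C(3r)-1}{|\mathcal A|\log_2(4H|\mathcal A|/r)}\le n^\star(r)\le K\Big(1+C\big(\tfrac r{2H}\big)\Big).$$

Linear dependence on capacity is necessary. Take $t$ equally likely absorbing states with two tied actions. Then $\mathcal D_0$ is a $t$-dimensional cube with its normalized $\ell_1$ metric. For fixed $H$ and $r<1/6$, both sides above are $\Theta(t)$.

### 4.1 Removing randomization while preserving many statistics

Call $s$ *randomized in $d$* if $d(s,a)>0$ for at least two actions. In the next theorem, action sets may vary with the state.

**Theorem 6 (Sparse purification).** *Let $d\in\mathcal D$, let $w\ge0$ be a function on state-action pairs, and let $|f_j|\le w$ for $j=1,\dots,M$. For every integer $k\ge16$ there is $d'\in\mathcal D$ with at most $k$ randomized states such that $\langle R,d'\rangle=\langle R,d\rangle$ and*

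$$|\langle f_j,d'-d\rangle|\le400\,\langle w,d\rangle\sqrt{\frac{\ln(2M)}k}\qquad\text{for all }j.$$

The error is proportional to $\langle w,d\rangle$ and does not involve $H$. To achieve this, we charge each choice only for the flow that it carries up to the next randomized state.

*Proof.* Put $W=\langle w,d\rangle$. Let $\mathcal S_2$ be the set of randomized states, $E$ the set of pairs at these states with positive mass, and $n=|E|\ge2|\mathcal S_2|$. If $n\le k$ we are done. Otherwise we construct a step that shrinks $n$.

*Decomposition.* Let $\mathcal S_1$ be the set of states having exactly one action with positive mass, and let $U$ be the corresponding set of pairs. For $i\in E$, let $h_i$ be the vector supported on $\{i\}\cup U$ with $h_i(i)=d(i)$ that satisfies (1) on $\mathcal S_1$ with the $\mu_0$ term deleted. Let $h_0$ be the vector supported on $U$ that satisfies (1) on $\mathcal S_1$.

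Each of these systems has matrix $I-\gamma P_U^\top$, where $P_U$ is the substochastic transition matrix within $\mathcal S_1$. Its inverse $\sum_t(\gamma P_U^\top)^t$ is nonnegative. So the vectors exist, are unique, and are nonnegative. By uniqueness, $d=h_0+\sum_{i\in E}h_i$. Hence the numbers $u_i=\langle w,h_i\rangle\ge0$ satisfy $\sum_{i\in E}u_i\le W$.

*Feasible directions.* For $z\in[-1,1]^E$ set

$$d^z=h_0+\sum_{i\in E}(1+z_i)h_i.$$

This vector is nonnegative, is supported within the support of $d$, and satisfies (1) on $\mathcal S_1$. It also satisfies (1) wherever $d(s)=0$, since both sides vanish there.

Let $V$ be the subspace of vectors $z$ such that:

- equation (1) holds for $d^z$ on $\mathcal S_2$;
- $\langle R,d^z\rangle=\langle R,d\rangle$ and $\langle w,d^z\rangle=W$;
- $z_i=0$ whenever $u_i>8W/n$.

These are at most $n/2+2+n/8$ homogeneous linear conditions. Since $n\ge16$, we have $\dim V\ge n/4$.

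*One step.* Let $v_j(i)=\langle f_j,h_i\rangle$ if $u_i\le8W/n$, and $v_j(i)=0$ otherwise. Then $\langle f_j,d^z-d\rangle=\langle v_j,z\rangle$ on $V$, and

$$\|v_j\|_2^2\le\frac{8W}n\sum_iu_i\le\frac{8W^2}n.$$

Partial coloring (Lemma 12) gives $z\in V\cap[-1,1]^E$ with at least $n/16$ coordinates equal to $-1$ and

$$|\langle v_j,z\rangle|\le12\,W\sqrt{\ln(2M)/n}\qquad\text{for all }j.$$

Since $d^z(i)=(1+z_i)d(i)$ on $E$, at least $n/16$ pairs leave the support.

*Iteration.* Replace $d$ by $d^z$ and repeat until $n\le k$. The return and $W$ never change, and each step multiplies $n$ by at most $15/16$. The accumulated error is at most

$$12\,W\sqrt{\frac{\ln(2M)}k}\,\sum_{t\ge0}\Big(\frac{15}{16}\Big)^{t/2}\le384\,W\sqrt{\frac{\ln(2M)}k}.\qquad\square$$

### 4.2 Widely spread randomization forces large capacity

Let $b_s(d)=d(s)-\max_ad(s,a)$. This is the mass missed by the best single guess of the action at $s$. For a cap $\tau>0$, define

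$$\Psi(\tau)=\max_{d\in\mathcal D_\varepsilon}\sum_s\min\{b_s(d),\tau\}.$$

**Proposition 7 (Capacity bounds capped randomization).** *Let $\eta\in(0,1/5]$, $M=2^{C(\rho)}$, and $k_0=\lceil(800/\eta)^2\ln(2M)\rceil$. If $\tau\le\eta\rho/k_0$, then*

$$\Psi(\tau)\le\frac{1+\eta}{1-\eta}\,\rho.\tag{3}$$

*Proof.* Fix $d\in\mathcal D_\varepsilon$. Put $c_s=\min\{b_s(d),\tau\}$ and $B=\sum_sc_s$.

We first choose weights $w\in[0,1]$. Set $w(s,a)=0$ if $b_s(d)=0$ or $d(s,a)=0$. When $b_s(d)>0$, take the vector $d(s,\cdot)$, lower one largest entry to the value of the second largest, and multiply the whole vector by $c_s/b_s(d)$. Define $w(s,\cdot)$ so that the result is $(w(s,a)d(s,a))_a$. Deleting a largest entry of this vector leaves total $c_s$, and that entry is at most $c_s$. Therefore

$$\sum_{a\ne a'}w(s,a)d(s,a)\ge c_s\quad\text{for all }s,a',\qquad\qquad\langle w,d\rangle\le2B.\tag{4}$$

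We construct $d_1,\dots,d_{M+1}\in\mathcal D_\varepsilon$, each with at most $k_0$ randomized states. Given $d_1,\dots,d_i$ with $0\le i\le M$, put

$$f_j=w\cdot\mathbf 1\{d_j=0\}\quad(j\le i),\qquad f_j=0\quad(i<j\le M).$$

For $j\le i$, each state that is not randomized in $d_j$ contributes at least $c_s$ to $\langle f_j,d\rangle$, by (4). So $\langle f_j,d\rangle\ge B-k_0\tau\ge B-\eta\rho$.

Apply Theorem 6 to the original $d$ with $k=k_0$, and call the result $d_{i+1}$. It has the same return as $d$, and the error in each statistic is at most $\eta B$. Since $0\le f_j\le1$ and $\langle f_j,d_j\rangle=0$,

$$\mathrm{TV}(d_{i+1},d_j)\ge\langle f_j,d_{i+1}\rangle\ge(1-\eta)B-\eta\rho\qquad(j\le i).$$

No $M+1$ members of $\mathcal D_\varepsilon$ are pairwise farther apart than $\rho$. Hence $(1-\eta)B-\eta\rho\le\rho$, which gives (3). □

### 4.3 A linear program that finds the suite

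*Proof of Theorem 4.* Put $\eta=\delta/5$. Consider a game in which the auditor, at each state $s$, either queries at price $\tau$ or guesses an action. Let $q_s$ be the probability of querying and $x_{s,a}$ that of guessing $a$, so $q_s+\sum_ax_{s,a}=1$. The opponent chooses $d\in\mathcal D_\varepsilon$. The auditor pays

$$\tau\sum_sq_s+\sum_{s,a}d(s,a)\,(1-q_s-x_{s,a}).\tag{5}$$

For fixed $d$, the minimum separates over states and equals $\sum_s\min\{\tau,b_s(d)\}$. The payoff is affine in each player's variables, so the minimax theorem shows that the game has value $\Psi(\tau)$. Dualizing the maximization over $\mathcal D_\varepsilon$ gives a polynomial-size linear program for the value and an optimal $(q,x)$.

Solve this program with $\tau=\eta\rho/k$ for $k=1,2,4,\dots$, stopping when (3) holds. By Proposition 7 the final $k$ is at most $2k_0$. Since $\Psi(\tau)\le|\mathcal S|\tau$, the search also stops once $k\ge|\mathcal S|$, so it runs in polynomial time. Output

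$$Q=\{s:q_s>\eta\},\qquad\sigma(a\mid s)=\frac{x_{s,a}}{1-q_s}\quad(s\notin Q).$$

Both terms of (5) are nonnegative. The first gives

$$|Q|\le\frac{\Psi(\tau)}{\eta\tau}\le\frac{3k_0}{\eta^2}=O\Big(\frac{1+C(\rho)}{\delta^4}\Big).$$

For $\pi\in\mathfrak R_\varepsilon$, bound the TV distance at $s\notin Q$ by the probability that independent draws from $\pi$ and $\sigma$ differ. The second term of (5) then bounds the left side of (2) by

$$\sum_{s\notin Q}\sum_ad^\pi(s,a)\,\frac{1-q_s-x_{s,a}}{1-q_s}\le\frac{\Psi(\tau)}{1-\eta}\le\frac{1+\eta}{(1-\eta)^2}\,\rho\le(1+\delta)\rho.$$

Lemma 3 completes the proof. □

The accuracy guarantee rests only on the computed value of the program. If (3) fails at some $k$, that failure certifies $1+C(\rho)=\Omega(\delta^2k)$, without enumerating a packing.

The suite also tolerates sampled responses. Estimating each queried distribution within TV distance $\xi$ adds at most $\xi$ to (2). With probability $2/3$, this takes $O((|\mathcal A|+\log|Q|)/\xi^2)$ sampled actions per queried state.

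## 5 What Does Randomization Add?

An auditor that samples episodes can observe the downstream effect of many small decisions without querying each of them. With unrestricted computation, this removes the loss in resolution.

**Theorem 8 (Auditing at the packing resolution).** *Let $\rho,\delta\in(0,1]$. For every finite discounted MDP and $\varepsilon\ge0$, some randomized auditor has accuracy $(1+\delta)\rho$ and makes*

$$O\Big(\frac{H\,(1+C(\rho))}{\delta^7\rho^2}\Big)$$

*queries in expectation. It needs only sampled episodes. The result also holds for any declared policy class, with $C(\rho)$ computed within that class. No running-time bound is claimed.*

Total variation is a squared Hilbert distance. We use this to split the class into $2^{O((1+C(\rho))/\delta^2)}$ cells, within each of which every probability distribution has average pairwise distance at most about $\rho$. Enough samples make knowledge of the cell almost useless for prediction. Appendix A.3 gives the proof.

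## 6 The Critical Resolution

**Theorem 9 (Resolution lower bounds).** *Fix rational $H>1$ and $r\in(0,1)$. Consider auditors that have accuracy $r$ on every finite MDP of horizon $H$ with $\varepsilon=0$.*

*(a) If $\rho>r$, every such auditor has unbounded expected query count over the inputs with $C(\rho)=0$.*

*(b) If $\rho>r/H$, there is a constant $c$ such that every deterministic such auditor has unbounded query count over the inputs with $C(\rho)\le c$.*

*(c) If $\rho>r/H$ and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, no randomized polynomial-time such auditor makes $O(|\mathcal S|^{1/3})$ expected queries on all inputs with $C(\rho)=0$.*

For (c), we encode a graph in an MDP with a single decision followed by absorption. If the graph is far from 3-colorable, all optimal policies have almost the same terminal distribution, and their occupancies lie within $\rho$ of each other. If it is colorable, some optimal policies require many queries. Their answers can nevertheless be simulated without a coloring, so counting the auditor's queries distinguishes the two cases. Appendices A.4 and A.5 give the proofs.

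Call an auditor *capacity-bounded at resolution $\rho$* if it has accuracy $r$ for all MDPs of horizon $H$ and all $\varepsilon$, and if for every $c$ its expected query count is uniformly bounded over inputs with $C(\rho)\le c$. The *critical resolution* of a class of auditors is the supremum of the $\rho$ at which one of its members is capacity-bounded.

**Corollary 10 (Sharp thresholds).** *For rational $H>1$ and $r\in(0,1)$, the critical resolution is $r$ for randomized auditors and $r/H$ for deterministic auditors. If $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it is $r/H$ for randomized polynomial-time auditors. At every fixed resolution below the respective threshold, $O(1+C(\rho))$ queries suffice in expectation.*

*Proof.* Below the thresholds, apply Theorem 8 or Theorem 4 with small enough $\delta$. Above them, apply Theorem 9. □

## 7 Episode Laws of Optimal Policies

Let $C^{\rm ep}(\rho)$ be the packing capacity of $\{\mathsf P^\pi:\pi\in\mathfrak R_0\}$ in total variation. It is finite by Lemma 3 and compactness. Let $n^{\rm ep}(r)$ be the optimal worst-case number of exact queries for estimating $\mathsf P^\pi$ within $r$, with probability $2/3$, for every $\pi\in\mathfrak R_0$. Adaptive randomized auditors are allowed.

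**Theorem 11 (Constant resolution loss for episode laws).** *Let $\varepsilon=0$, $\rho>0$, and $\delta\in(0,1]$. Every finite discounted MDP has a test suite of size $O((1+C^{\rm ep}(\rho))/\delta^4)$ with $\mathrm{TV}(\mathsf P^\pi,\mathsf P^{\widehat\pi})\le2(1+\delta)\rho$ for all $\pi\in\mathfrak R_0$. It is computable in polynomial time for rational inputs. Moreover, for $r\in(0,1)$,*

$$\frac{C^{\rm ep}(3r)-1}{|\mathcal A|\log_2(4H|\mathcal A|/r)}\le n^{\rm ep}(r)\le O\big(1+C^{\rm ep}(r/3)\big).$$

The proof, in Appendix A.6, applies purification to an auxiliary MDP in which a policy may terminate at a state with tied optimal actions. Termination happens at most once, so expected counts become probabilities.

## 8 Discussion and Conclusion

For the full near-optimal class of a known finite MDP, capacity bounds the cost of auditing from above and below, at the resolutions stated. A linear program finds the queries, and the resolution it needs is optimal among deterministic auditors. Under $\mathsf{NP}\not\subseteq\mathsf{BPP}$, it is also optimal among efficient auditors that are correct on all inputs.

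The full class behaves well because it is closed under mixing occupancies and under return-preserving purification. A declared class need not be. The hidden-branch family has capacity at most $\log_2M$ at every resolution and needs order $M$ queries, so Theorem 4 cannot extend to all declared classes.

Three restrictions remain. Our running times are polynomial in the tabular description. Theorem 9(c) uses polynomially many actions and relies on correctness on high-capacity inputs, so it does not cover an auditor that may assume small capacity. Theorem 11 is proved only for $\varepsilon=0$.

## A Remaining Proofs

### A.1 Partial coloring in a subspace

**Lemma 12 (Partial coloring).** *Let $V\subseteq\mathbb R^n$ be a subspace of dimension $m\ge n/4$, and let $v_1,\dots,v_M$ have Euclidean norm at most one. Some $z\in V\cap[-1,1]^n$ has at least $n/16$ coordinates equal to $-1$ and satisfies $|\langle v_j,z\rangle|\le4\sqrt{\ln(2M)}$ for all $j$.*

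*Proof.* Put $\ell=\ln(2M)$ and $\lambda=\sqrt\ell/2$. Define

$$F(z)=\ln\sum_j\big(e^{\lambda\langle v_j,z\rangle}+e^{-\lambda\langle v_j,z\rangle}\big),\qquad G(z)=\frac{\lambda^2}m\|z\|_2^2-F(z).$$

Let $z$ maximize $G$ over $V\cap[-1,1]^n$. The Hessian of $F$ is $\lambda^2$ times the covariance matrix of a random vector of norm at most one. It is positive semidefinite with trace at most $\lambda^2$.

Suppose fewer than $m/2$ coordinates of $z$ equal $\pm1$. The subspace $V'\subseteq V$ of vectors vanishing on those coordinates has dimension above $m/2$, and $z$ is a local maximum on $z+V'$. But the Hessian of $G$ restricted to $V'$ has trace at least $2\lambda^2\dim V'/m-\lambda^2>0$, a contradiction.

So at least $n/8$ coordinates equal $\pm1$. Since $G$ is even, we may assume that at least half of these equal $-1$. Finally, $G(z)\ge G(0)=-\ell$ gives

$$\lambda\max_j|\langle v_j,z\rangle|\le F(z)\le\ell+4\lambda^2=2\ell.\qquad\square$$

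### A.2 Quantization and the query lower bound

*Proof of Proposition 5.* Let $G=\lceil2H|\mathcal A|/r\rceil$. Given $\pi\in\mathfrak R_\varepsilon$, round every action probability down to a multiple of $1/G$. At each state, give the removed mass to an action with the largest action value under $\pi$. By the policy improvement theorem, the new policy is still in $\mathfrak R_\varepsilon$. Each action distribution moves by at most $|\mathcal A|/G$. By Lemma 3, the episode law and the occupancy move by at most $r/2$.

A maximum $3r$-packing therefore yields $2^{C(3r)}$ near-optimal policies at pairwise distance above $2r$, for which each query has at most $(G+1)^{|\mathcal A|}$ possible answers. For some fixed random seed, the auditor is correct on at least two thirds of them. Each transcript is correct for at most one. Hence

$$(G+1)^{|\mathcal A|n}\ge\tfrac23\,2^{C(3r)}.$$

Take logarithms and use $G+1\le4H|\mathcal A|/r$. □

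### A.3 Estimation at the packing resolution

**Lemma 13 (From packing to small balls).** *Let $X$ be a subset of a Hilbert space with no $M+1$ points at pairwise squared distance above $\rho$. For $\theta\in(0,1/2]$, $X$ is covered by $(2M)^{\lceil\theta^{-2}\rceil+1}$ balls of squared radius $\beta=\rho/(2(1-\theta))$.*

*Proof.* Call a set separated if its pairwise squared distances exceed $\rho$. We build a forest of centers whose roots form a maximal separated subset of $X$. For a center $c$, choose a maximal separated subset $Y_c$ of $X_c=\{x\in X:\|x-c\|^2>\beta\}$. The children of $c$ are the points $c+\theta(y-c)$ for $y\in Y_c$.

For $x\in X_c$, maximality gives $y\in Y_c$ with

$$\|x-y\|^2\le2(1-\theta)\beta\le(1-\theta)\big(\|x-c\|^2+\|y-c\|^2\big).$$

Thus $2\langle x-c,y-c\rangle\ge\theta(\|x-c\|^2+\|y-c\|^2)$. Expanding the square gives

$$\|x-c-\theta(y-c)\|^2\le(1-\theta^2)\|x-c\|^2.$$

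Every $x$ is within squared distance $\rho$ of a root. Since $\rho/e<\beta$, it is covered by a center of depth at most $\lceil\theta^{-2}\rceil$. There are at most $M$ roots and at most $M$ children per center. □

*Proof of Theorem 8.* Put $\theta=\delta/29$. The map $\phi(d)=2^{-1/2}\mathbf 1\{(i,u):0\le u\le d(i)\}$ into $L^2$ satisfies $\|\phi(d)-\phi(d')\|^2=\mathrm{TV}(d,d')$. By Lemma 13, the class can be partitioned into $N$ cells whose images lie in balls of squared radius $\beta$, where $\ln N=O((1+C(\rho))/\theta^2)$.

Each cell has TV diameter at most $4\beta\le4\rho$. If $D,D'$ are independent and identically distributed within one cell, then

$$\mathbb E\,\mathrm{TV}(D,\mathbb ED)\le\mathbb E\,\mathrm{TV}(D,D')=2\,\mathbb E\|\phi(D)-\mathbb E\phi(D)\|^2\le2\beta\le(1+2\theta)\rho.\tag{6}$$

Draw $D$ from any finitely supported prior on the class, and let $J$ be its cell. Given $D$, draw $X_1,\dots,X_n$ independently from it, with $n=1+\lceil\ln N/(\theta\rho)^2\rceil$. The chain rule for mutual information gives some $t<n$ with $I(J;X_{t+1}\mid X_{\le t})\le(\ln N)/n$.

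Put $m=\mathbb E[D\mid X_{\le t}]$ and $m_J=\mathbb E[D\mid J,X_{\le t}]$. This conditional information equals $\mathbb E\,\mathrm{KL}(m_J\|m)$, so Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(m_J,m)^2\le\theta^2\rho^2$.

Let $Z=\mathrm{TV}(D,m)$. Applying (6) conditionally on $(J,X_{\le t})$ gives $\mathbb EZ\le(1+3\theta)\rho$. The diameter bound gives $\mathbb EZ^2\le25\rho^2$. Hence

$$\mathbb E\big[Z+\theta Z^2/\rho\big]\le(1+28\theta)\rho.\tag{7}$$

Estimators based on $n$ samples form a compact convex set, on which the risk in (7) is convex and continuous. By the minimax theorem, for each finite subclass one estimator satisfies (7) at every member. By compactness, one estimator does so on the whole class. Its error has mean at most $(1+28\theta)\rho$ and variance at most $2\rho^2/\theta$.

Average $\lceil6/\theta^3\rceil$ independent copies of this estimator. Convexity of TV and Chebyshev's inequality bound the error by $(1+29\theta)\rho$ with probability at least $2/3$. Each sample is the last pair of an episode and costs $H$ queries in expectation. □

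### A.4 The unconditional resolution bounds

If $d=d^0+d^1$ with both parts nonnegative, every probability vector $\widehat d$ satisfies

$$1-\mathrm{TV}(d,\widehat d)=\sum_i\min\{d(i),\widehat d(i)\}\le\|d^0\|_1+\widehat d(\operatorname{supp}d^1).\tag{8}$$

All our constructions have the following form. Initial mass $m$ is spread uniformly over *start states*, where every action has reward one. The remaining mass is placed on an idle state. Every state other than a start state is absorbing, with reward one for action 1 and zero for other actions. Optimal policies are therefore arbitrary at start states and play action 1 at every other visited state.

*Proof of Theorem 9(a).* Choose rational $m\in(r,\min\{\rho,1\})$ and an integer $L\ge12/(m-r)$. Take $t$ start states, each absorbing under all of its $L$ actions. The diameter of $\mathcal D_0$ is at most $m$, so $C(\rho)=0$.

Suppose the expected query count is at most $n$ for every $t$. Deploy independent uniform deterministic actions at the start states. The auditor exceeds $6n$ queries with probability at most $1/6$. Otherwise let $d^1$ be the occupancy at unqueried start states. Then $\|d^0\|_1\le1-m+6n/t$, and the conditional expectation of $\widehat d(\operatorname{supp}d^1)$ is at most $1/L$.

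For large $t$, success requires $\widehat d(\operatorname{supp}d^1)\ge(m-r)/2$, by (8). Markov's inequality bounds this probability by $1/6$. The total success probability is at most $1/3$, a contradiction. □

*Proof of Theorem 9(b).* Choose rational $m\in(r,1)$ with $m/H<\rho$, and again take $L\ge12/(m-r)$. At each of $t$ start states, action $a\in[L]$ leads to an absorbing state $z_a$. Two optimal occupancies at distance above $\rho$ must induce laws on $\{z_1,\dots,z_L\}$ at distance above $\rho-m/H$. So $C(\rho)$ is bounded independently of $t$.

Suppose a deterministic auditor makes at most $n$ queries for every $t$, and answer each with action 1. For each $a$, the answers are consistent with the policy that plays $a$ at all unqueried start states. Let $d^1_a$ be the part of its occupancy contributed by episodes beginning at those states. These $L$ vectors have disjoint supports, so one support has $\widehat d$-mass at most $1/L$. By (8), the error for that policy is at least $m-n/t-1/L$. This exceeds $r$ for large $t$. □

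### A.5 The computational resolution bound

For a graph $(V,E)$ with oriented edges, the *$\kappa$-fold coloring game* is as follows. The first player receives a uniform $u\in E^\kappa$. It answers with a label $\ell\in\Lambda$, which assigns an ordered pair of distinct colors from $[3]$ to each of the $\kappa$ edges. The second player receives $v\in V^\kappa$, obtained by choosing an independent uniform endpoint of each edge, and answers in $\Sigma=[3]^\kappa$. They win if this answer equals the restriction $\ell|_v$.

**Fact 14 (Petrank, 1994; Raz, 1998).** *For every $\zeta>0$ and all sufficiently large constants $\kappa$, it is NP-hard to distinguish 3-colorable graphs from graphs whose $\kappa$-fold game has value at most $\zeta$.*

Petrank proves that it is NP-hard to distinguish colorable graphs from those in which every coloring leaves a constant fraction of edges monochromatic. The one-fold game of such a graph has value bounded away from one, and Raz's theorem makes the repeated value decay exponentially.

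*Proof of Theorem 9(c).* Fix rational $m\in(r,1)$ and $\eta>0$ with

$$m/H+8\eta\le\rho,\qquad m-r\ge10\eta.$$

Let $L\ge1/\eta$ be a power of three. Take $\kappa$ from Fact 14 with $\zeta=\eta^2/L$ and $3^\kappa\ge L$. For a sufficiently large graph, put

$$t=(|V|+|E|)^{5\kappa},\qquad J=\lceil\eta^{-2}\ln(t/\eta)\rceil,\qquad N=\lceil t/\eta^2\rceil,\qquad q=\lfloor t^{9/20}\rfloor.$$

*A sampler.* Draw independent uniform $x_{y,j}\in\mathbb Z_t$ for $y\in[N]$ and $j\in[J]$. With probability $1-o(1)$ they have the following property:

> (∗) For every map $a:[N]\to\mathbb Z_t$, the law of $x_{y,j}+a(y)$ for uniform $(y,j)$ is within TV distance $3\eta$ of uniform.

To see this, fix $Z\subseteq\mathbb Z_t$. Call $y$ bad if, for some shift $a$, more than a $|Z|/t+\eta$ fraction of the points $x_{y,j}+a$ lie in $Z$. Hoeffding's inequality bounds this probability by $te^{-2\eta^2J}\le\eta$. A second application shows that more than $2\eta N$ indices are bad with probability at most $e^{-2t}$. A union bound over the $2^t$ sets $Z$ proves the claim. Assume (∗) from now on.

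*The MDP.* The start states are the pairs $(u,y)\in E^\kappa\times[N]$. An action is a tuple $(a,\ell_1,\dots,\ell_J)\in\mathbb Z_t\times\Lambda^J$. The transition from a start state has three steps:

1. Draw $j\in[J]$ uniformly and set $i=x_{y,j}+a$. We call $i$ a *copy*.
2. Draw $v$ from $u$ as in the game.
3. Draw $Y$ uniformly among the subsets of $\Sigma$ of size $|\Sigma|/L$ containing $\ell_j|_v$, and move to the absorbing state $(i,v,Y)$.

Then $|\mathcal S|=O(t^{6/5})$ and $|\mathcal A|=t\,6^{\kappa J}=t^{O(1)}$, so the table has polynomial size.

*Small game value gives zero capacity.* Fix an optimal policy and consider the law of $(u,i,\ell_j)$ from a uniform start state. Given $u$, the law of $i$ is a mixture of the laws in (∗). Replace the law of $(u,i)$ by the uniform law, keeping the conditional law of the label and extending it arbitrarily where it is undefined. This changes the terminal law by at most $3\eta$.

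For each $i$, the conditional law of the label is now a randomized strategy for the first player. Let $p_{i,v}$ be the law of $\ell_j|_v$ given $(i,v)$. The second player can answer with its most likely value, so

$$\mathbb E\|p_{i,v}\|_2^2\le\mathbb E\max_bp_{i,v}(b)\le\eta^2/L.$$

Given $(i,v)$, the set $Y$ has density $L\sum_bp_{i,v}(b)\mathbf 1\{b\in Y\}$ with respect to a uniform subset of its size. Under the uniform law these indicators have variance at most $1/L$ and nonpositive covariances. The density therefore has variance at most $L\|p_{i,v}\|_2^2$. By Cauchy–Schwarz, the average TV distance from uniform is at most $\eta/2$.

Thus every terminal law is within $4\eta$ of one fixed law. The start states carry occupancy $m/H$. Hence $\mathcal D_0$ has diameter at most $m/H+8\eta\le\rho$, and $C(\rho)=0$.

*Colorability forces many queries.* Let $\chi$ be a proper coloring. Draw an independent uniform shift $a(s)$ for each start state. For each copy $i$, independently draw a uniform $\kappa$-tuple $g_i$ of permutations of the colors. At $s=(u,y)$ the policy uses shift $a(s)$. Its label $\ell_j$ is the coloring of $u$ under $\chi$, permuted coordinatewise by $g_i$ for $i=x_{y,j}+a(s)$. We say that a query at $s$ *opens* these copies.

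Suppose the auditor halts within $q$ queries. Let $d^0$ be the occupancy at the idle state, the queried start states, and the terminal states of opened copies. At most $qJ$ copies are open, so (∗) gives

$$\|d^0\|_1\le1-m+q/N+qJ/t+3\eta\le1-m+4\eta.$$

Given the transcript, the unqueried shifts and the permutations of unopened copies remain uniform. A fixed action at an unqueried start state is used with probability at most $1/t$. A terminal state $(i,v,Y)$ of an unopened copy is visited only if $Y$ contains the permuted coloring of $v$, which has probability $1/L$. So, with $d^1=d^\pi-d^0$, the conditional expectation of $\widehat d(\operatorname{supp}d^1)$ is at most $\eta$.

By (8), success requires $\widehat d(\operatorname{supp}d^1)\ge m-r-4\eta\ge6\eta$. The auditor therefore halts within $q$ queries and succeeds with probability at most $1/6$. Since it succeeds with probability at least $2/3$, it makes more than $q$ queries with probability at least $1/2$.

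*Simulation without a coloring.* Define a second random policy independently at each start state. Choose a uniform shift, and an independent uniform label for each distinct copy that this shift opens. Play action 1 at all other states. This policy can be sampled efficiently and is optimal for every input graph.

A uniform color permutation turns a properly colored edge into a uniform ordered pair of distinct colors. For a colorable graph, the answers of the two random policies can therefore be coupled until two different queried states open a common copy. Each new shift is uniform, so this happens within $q$ queries with probability at most $q^2J^2/t=o(1)$.

Now suppose the auditor in (c) exists. Run it against the second policy, and accept the graph if it attempts more than $q$ queries. A colorable graph is accepted with probability at least $1/2-o(1)$. For a graph of small game value, $C(\rho)=0$, so the expected query count is $O(|\mathcal S|^{1/3})=O(t^{2/5})=o(q)$. Such a graph is accepted with probability $o(1)$. Repetition and Fact 14 give $\mathsf{NP}\subseteq\mathsf{BPP}$. □

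### A.6 Episode laws

*Proof of Theorem 11.* The lower bound follows from Appendix A.2, whose quantization also moves episode laws by at most $r/2$. The upper bound on $n^{\rm ep}(r)$ follows from the test suite with $\rho=r/3$ and $\delta=1/2$. It remains to construct the suite.

Let $\mathcal A^\star(s)$ be the set of Bellman-optimal actions. A policy is optimal exactly when it uses only these actions at states of positive occupancy. Let $Z=\{s:|\mathcal A^\star(s)|\ge2\}$.

Form an MDP $\mathcal M'$ with action sets $\mathcal A^\star(s)$ and two additional *terminating* actions at each $s\in Z$. These lead to a new absorbing state and are labeled by two distinct members of $\mathcal A^\star(s)$. For an occupancy $d$ of $\mathcal M'$, an episode contains the terminating pair $(s,\bar a)$ with probability $Hd(s,\bar a)$. Let $\nu_s(d)$ be half the probability of terminating at $s$, and set

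$$\Phi(\tau)=\max_d\sum_{s\in Z}\min\{\nu_s(d),\tau\}.$$

Put $\eta=\delta/5$ and $M=2^{C^{\rm ep}(\rho)}$, and define $k_0$ as in Proposition 7. We claim that $\Phi(\tau)\le\rho(1+\eta)/(1-\eta)$ whenever $\tau\le\eta\rho/k_0$.

Fix $d$ and equalize the masses of the two terminating actions at each state. This preserves feasibility and every $\nu_s$. Put $c_s=\min\{\nu_s(d),\tau\}$ and $B=\sum_sc_s$. Let $w=Hc_s/\nu_s(d)$ on the terminating pairs at states with $\nu_s(d)>0$, and let $w=0$ elsewhere. Then $w\le H$, each terminating pair at $s$ has weighted mass $c_s$, and $\langle w,d\rangle=2B$.

An occupancy of $\mathcal M'$ defines an optimal policy of $\mathcal M$: replace terminating actions by their labels, and use a fixed optimal action at unvisited states. If the occupancy has at most $k_0$ randomized states, this policy is deterministic outside at most $k_0$ states.

Given $i\le M$ such policies $\pi_1,\dots,\pi_i$, let $f_j$ be $w$ restricted to the terminating pairs whose labels have probability zero under $\pi_j$. Then $\langle f_j,d\rangle\ge B-k_0\tau$. Theorem 6 gives $d'$, with at most $k_0$ randomized states, such that $\langle f_j,d'\rangle\ge(1-\eta)B-\eta\rho$ for all $j\le i$. Let $\pi_{i+1}$ be the policy that it defines.

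Couple the episode of $d'$ with that of $\pi_{i+1}$ up to termination. Because $w\le H$, the latter episode contains a pair that $\pi_j$ never uses with probability at least $\langle f_j,d'\rangle$. Hence

$$\mathrm{TV}(\mathsf P^{\pi_{i+1}},\mathsf P^{\pi_j})\ge(1-\eta)B-\eta\rho.$$

This constructs $M+1$ optimal policies, so the right side is at most $\rho$. The claim follows.

By the minimax theorem,

$$\Phi(\tau)=\min_{q\in[0,1]^Z}\ \max_d\ \sum_{s\in Z}\big(\tau q_s+(1-q_s)\nu_s(d)\big).$$

Solve this program by the doubling search of Section 4.3, and set $Q=\{s:q_s>\eta\}$. As there, $|Q|\le3k_0/\eta^2$, and $\sum_{s\in Z\setminus Q}\nu_s(d)\le(1+\delta)\rho$ for every occupancy $d$ of $\mathcal M'$.

Given $\pi\in\mathfrak R_0$, apply this inequality to the policy that follows $\pi$ and terminates on first reaching $Z\setminus Q$. It shows that an episode of $\pi$ visits $Z\setminus Q$ with probability at most $2(1+\delta)\rho$. Let $\sigma$ choose a Bellman-optimal action everywhere. Then $\widehat\pi$ agrees with $\pi$ at every visited state outside $Z\setminus Q$, so the two episode laws are within $2(1+\delta)\rho$. □
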